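\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\nnz}{nnz}

\title{Thinned sketch-and-project methods for solving tensor equations\\
from an optimal number of entries}
\author{Claude}
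\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a thinned sketch-and-project method for the least squares solution of
$\mathcal A*\mathcal X*\mathcal B=\mathcal C$ under the t-product, and of its analogue with any
number of factors. With $D$ unknowns, the method brings the expected squared residual within a
factor $1+\eps$ of its minimum by reading $(1+o(1))D/\eps$ entries of $\mathcal C$ as
$\eps\to0$. We prove that this number is optimal in the worst case, including the constant,
whereas a single two-sided sampling sketch needs order $D/\eps^2$ entries. We then specialize
to matrix factors, that is, to Kronecker regression. There the method reads $O(D/\eps)$ entries
for every $\eps$ and, after preprocessing the factors, takes the time of $1/\eps$ Kronecker
multiplications, up to logarithmic factors. The best previous time linear in $1/\eps$ was
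$D^{1.626}/\eps$. The exponent drops to $\omega/2$ for two factors of equal width, where
$\omega$ is the matrix multiplication exponent, and to $1$ for factors of bounded width.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mathcal A\in\mathbb R^{m\times r\times l}$, $\mathcal B\in\mathbb R^{s\times n\times l}$
and $\mathcal C\in\mathbb R^{m\times n\times l}$, with $m\ge r$ and $n\ge s$, and let $*$ be
the t-product of Kilmer and Martin \cite{KM}. The subject of this paper is the tensor equation
\begin{equation}\label{eq:main}
\mathcal A*\mathcal X*\mathcal B=\mathcal C,
\end{equation}
understood in the least squares sense when it is inconsistent. It occurs, for instance, in
low-rank tensor approximation \cite{TM} and in color image restoration \cite{TZL}. In large
overdetermined instances $\mathcal C$ is much larger than the other three tensors. One then wants
to know how many of its entries must be read, and how fast they can be turned into a solution.

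For consistent equations, Tang, Zhang and Li \cite{TZL} extended the sketch-and-project
framework \cite{GR} to a method called TESP, which sketches \eqref{eq:main} from both sides.
Its Kaczmarz variant with single slices spends order $rsl$ operations per step. For full-rank
coefficients, the convergence factor proved for it is at best $1-1/(rs)$, so the resulting work
bound is quadratic in $rs$ even for perfectly conditioned data. Later Kaczmarz-type methods for
t-product systems \cite{JSY,MT} improve the selection rules and allow inconsistent data, but
their rates still depend on the conditioning.

By vectorization, \eqref{eq:main} is the case $N=2$ of a least squares problem whose coefficient
is a t-Kronecker product of $N$ factors \cite{TZL}. For $l=1$ this is \emph{Kronecker
regression}, the core update in the alternating least squares algorithm for the Tucker
decomposition. Let $D$ be the number of unknowns. Diao et al.\ \cite{DSSW,DJSSW} gave the first
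sketching algorithms for this problem. Sampling entries independently by leverage scores needs
only $\tO(D/\eps)$ entries, but it destroys the product structure. Sampling each factor
separately keeps the structure, but it needs order $D/\eps^N$ entries. Fahrbach, Fu and Ghadiri
\cite{FFG} accelerated the first approach by rectangular matrix multiplication. Their bound,
which is the best that we know of, is $\tO(D^{1.626}/\eps)$ in the most favorable case, and it
stays above $D^{3/2}/\eps$ whatever the value of $\omega$. Related work treats column subsets of
Kronecker products \cite{Malik} and oblivious Khatri--Rao embeddings \cite{BM}. For unstructured
matrices, Chen and Price \cite{CP} showed that $\Theta(D/\eps)$ entries are necessary and
sufficient. Their algorithm works with dense $D\times D$ matrices; see also the survey \cite{EKN}.

We show that there is no need to choose between few entries and fast multiplication. Our sketch
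alternates between forming a two-sided product and thinning it by sampling. It has almost the
variance of independent sampling and can be applied almost as fast as a product sketch. The main
results are as follows.
\begin{enumerate}
\item For every $N$ and $l$, the worst-case number of entries needed is $(1+o(1))D/\eps$ as
$\eps\to0$, and the thinned method attains it (Theorems \ref{thm:main} and \ref{thm:lower}).
\item For $l=1$, the method reads $O(D/\eps)$ entries, with an absolute constant that does not
depend on $N$. After preprocessing, it takes the time of $\tO(1/\eps)$ multiplications by a
Kronecker product of square factors (Theorem \ref{thm:main} and Corollary \ref{cor:kron}).
\item A single product sketch needs order $D/\eps^N$ entries, however it is chosen and used
(Theorem \ref{thm:lower}).
\end{enumerate}

Several ingredients come from earlier work. Compressing a tensor product one factor at a time is
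the idea behind the oblivious sketches of Ahle et al.\ \cite{Ahle}, which must read a general
right-hand side in full. The outer iteration is a preconditioned stochastic gradient method with
averaging, in the spirit of \cite{YCRM,EGW}. Lemma \ref{lem:barrier} is the barrier method of
Batson, Spielman and Srivastava \cite{BSS}, randomized as in \cite{LS,CP,DC}. The first lower
bound uses the standard mean estimation instance, as in \cite{CP}.

Section \ref{sec:pre} fixes the notation and collects some tools. Section \ref{sec:methods}
constructs the sketch, the iteration and its initial iterate. Section \ref{sec:complexity}
gives the total cost and the lower bounds. Special cases are discussed in
Section \ref{sec:special}, and Section \ref{sec:conclusion} concludes. All proofs are in the
appendix.

\section{Notation and preliminaries}\label{sec:pre}

We write $[m]=\{1,\dots,m\}$, $\mathbb K_l^{m\times r}=\mathbb R^{m\times r\times l}$ and
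$\mathbb K_l^m=\mathbb K_l^{m\times1}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector
or tensor and the spectral norm of a matrix. The conjugate transpose and the pseudoinverse of $A$
are $A^H$ and $A^\dagger$. Let $\widehat{\mathcal A}_{(k)}$, $k\in[l]$, be the frontal slices of
$\mathcal A$ after a discrete Fourier transform along the third mode.

\begin{definition}[\cite{KM,TZL}]
The t-product $\mathcal A*\mathcal B$ and the t-Kronecker product
$\mathcal A\otimes_t\mathcal B$ are the tensors whose Fourier slices are
$\widehat{\mathcal A}_{(k)}\widehat{\mathcal B}_{(k)}$ and
$\widehat{\mathcal A}_{(k)}\otimes\widehat{\mathcal B}_{(k)}$, respectively.
\end{definition}

Given $\mathcal A_j\in\mathbb K_l^{m_j\times r_j}$ with $m_j\ge r_j$ for $j\in[N]$, we consider
\begin{equation}\label{eq:ls}
\OPT=\min_{x\in\mathbb K_l^d}\|\cK*x-c\|^2,\qquad
\cK=\mathcal A_1\otimes_t\cdots\otimes_t\mathcal A_N,\qquad d=r_1\cdots r_N .
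\end{equation}
There are $D=dl$ unknowns. An entry of $c$ is indexed by $(\bi,h)$, where
$\bi\in[m_1]\times\cdots\times[m_N]$ names a tube and $h\in[l]$ is a position in it.
Equation \eqref{eq:main} corresponds to $N=2$, $\mathcal A_2=\mathcal A$ and
$\mathcal A_1=\mathcal B^{ST}$, the tensor obtained by transposing each frontal slice of
$\mathcal B$. No rank or conditioning assumption is made.

\begin{definition}
A random $x$ is an \emph{$(\eps,\delta)$-solution} of \eqref{eq:ls} if
\[
\E\|\cK*x-c\|^2\le(1+\eps)\OPT+\delta\|c\|^2 .
\]
\end{definition}
Here $\delta$ is the stopping tolerance of the iteration. It enters our upper bounds only
through its logarithm.

Next, we pass to orthonormal coordinates. Let $U_{jk}\in\C^{m_j\times r_j}$ have orthonormal
columns whose span contains the range of $(\widehat{\mathcal A}_j)_{(k)}$. Put
\[
U_k^j=U_{1k}\otimes\cdots\otimes U_{jk},\qquad U_k=U_k^N,\qquad d_j=r_1\cdots r_j,\qquad d_0=1 .
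\]
Let $F$ be the unitary inverse Fourier matrix, so that $|F_{hk}|^2=1/l$. For a tubal vector $z$,
write $\hat z_k(\bi)=\sum_h\overline{F_{hk}}\,z(\bi,h)$. Define an isometry $\bU$ on vectors
$y=(y_1,\dots,y_l)\in\C^D$ by
\[
(\bU y)(\bi,h)=\sum_{k=1}^lF_{hk}\,(U_ky_k)(\bi),
\]
and set $y^\star=\bU^Hc$ and $e=c-\bU y^\star$. The following lemma reduces \eqref{eq:ls} to
estimating $y^\star$.

\begin{lemma}\label{lem:coord}
Given $y\in\C^D$, let $x$ be the real part of the tubal vector whose transforms are
$\bigl(\bigotimes_j(\widehat{\mathcal A}_j)_{(k)}^\dagger U_{jk}\bigr)y_k$, $k\in[l]$. Then
$\|\cK*x-c\|^2\le\OPT+\|y-y^\star\|^2$. Moreover, $\|e\|^2\le\OPT$.
\end{lemma}

We count arithmetic operations, random draws and accesses to entries of $c$ at unit cost. Let
$\MM(a,b,c)$ be the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix, and let
$\MM(a,a,a)=O(a^\omega)$. As in \cite{FFG}, a singular value or Hermitian eigenvalue
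decomposition of an $m\times r$ matrix with $m\ge r$ is charged $O(mr^{\omega-1})$. All
statements hold in classical arithmetic with $\omega=3$. We use three cost parameters:
\[
\sP=\sum_jm_jr_j^{\omega-1},\qquad
\sM=\sum_j\MM(r_j,r_j,d/r_j),\qquad
\sM_l=\min\Bigl\{l^3\sM,\ l^2d\sum_jr_j\Bigr\}.
\]
Thus $\sP$ is the cost of orthogonalizing one slice of every factor, and $\sM$ is the cost of
multiplying a vector by a Kronecker product of $r_j\times r_j$ matrices, one factor at a time.
Note that $d\le\sM=O(d\sum_jr_j)$. The symbol $\tO$ hides factors polynomial in $N$ and
$\log(2l\max_jm_j/\delta)$. The constants in $O(\cdot)$ are absolute.

Finally, we introduce the sampling operation. A \emph{weight} is a nonnegative function $w$ on
a finite set, and the capital letter $W$ denotes the corresponding diagonal matrix.

\begin{definition}[resampling]
Let $w$ and $\nu$ be weights. The random weight $\sR_\nu(w)$ has the values $X_i/\nu(i)$, where
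the $X_i$ are independent Poisson variables with means $\nu(i)w(i)$. Its value is $0$ where
$\nu(i)=0$.
\end{definition}

\begin{lemma}[matrix Freedman inequality \cite{Tropp}]\label{lem:freedman}
Let $X_t$ be Hermitian $r\times r$ martingale differences such that, almost surely,
$\|X_t\|\le R$ and $\sum_t\E[X_t^2\mid\text{past}]\preceq\sigma^2I$. Then, for $a>0$,
\[
\mathbb P\Bigl(\Bigl\|\sum_tX_t\Bigr\|\ge a\Bigr)\le2r\exp\Bigl(-\frac{a^2}{2\sigma^2+2Ra/3}\Bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:resample}
Let $w'=\sR_\nu(w)$ for a fixed $w$. Let $V$ have $r$ columns, and suppose that
$\nu(i)\ge\theta\|V(i,:)\|^2$ for all $i$, where $\theta>0$. Then:
\begin{enumerate}
\item[(a)] $\E w'\le w$ and $\E|\supp w'|\le\sum_i\nu(i)w(i)$;
\item[(b)] $\E V^HW'=V^HW$, and $\E\|V^H(W'-W)z\|^2\le\theta^{-1}z^HWz$ for every $z$;
\item[(c)] if $\|V^HWV\|\le2$ and $0<\gamma\le1$, then
$\mathbb P(\|V^H(W'-W)V\|>\gamma)\le2r\exp(-\theta\gamma^2/5)$.
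\end{enumerate}
\end{lemma}

\section{The proposed methods}\label{sec:methods}

We begin with the sketch, then turn it into an iteration, and then construct an initial iterate
that removes a logarithm from the number of entries.

\subsection{Thinned sketches}

Fix an oversampling parameter $L\ge1$ and define
\begin{equation}\label{eq:int}
\alpha_j(i)=L\sum_k\|U_{jk}(i,:)\|^2,\qquad
\beta_j(\bi)=L\sum_k\|U_k^j(\bi,:)\|^2,\qquad
\lambda(\bi,h)=\frac1l\sum_k\|U_k(\bi,:)\|^2 .
\end{equation}
The function $\alpha_j$ is defined on $[m_j]$, and $\beta_j$ on $[m_1]\times\cdots\times[m_j]$.
The values of $\lambda$ are the squared row norms of $\bU$. The sketch is given in
Algorithm \ref{alg:sketch}.

\begin{algorithm}[ht]
\caption{Thinned sketch}\label{alg:sketch}
\begin{algorithmic}[1]
\State \textbf{Input:} the matrices $U_{jk}$ and the parameter $L$
\State $w_0=1$ on a one-point set
\For{$j=1,\dots,N$}
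\State $v_j=\sR_{\alpha_j}(1)$ \Comment{sample rows of the $j$-th factor}
\State $w_j=\sR_{\beta_j}(w_{j-1}\otimes v_j)$ \Comment{form the two-sided product and thin it}
\EndFor
\State Regard $w_N$ as a function of $(\bi,h)$ that is constant in $h$
\State \textbf{Output:} $w=\sR_\lambda(w_N)$ \Comment{keep single entries of the tubes}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sketch}
The weights in Algorithm \ref{alg:sketch} have the following properties.
\begin{enumerate}
\item[(a)] $\E w_j\le1$, $\E|\supp v_j|\le Llr_j$, $\E|\supp w_j|\le Lld_j$ and
$\E|\supp w|\le D$.
\item[(b)] If $L\ge2N$, then $\E\,\bU^HW=\bU^H$ and, for every $z$,
\[
\E\|\bU^H(W-I)z\|^2\le(1+4N/L)\|z\|^2 .
\]
\item[(c)] If $l=1$ and $L\ge320N^2\log(16Nd)$, then $\|\bU^HW_N\bU-I\|\le1/2$ with
probability at least $3/4$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cost}
After $\tO(l\sP)$ preprocessing operations, one can draw $w$ and compute $\bU^HW(c-\bU y)$, for
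a given $y$, in expected time $\tO(L^2\sM_l)$. Only the entries of $c$ in $\supp w$ are read.
\end{lemma}

\begin{remark}
Sampling $D$ entries independently by leverage scores gives the bound in
Lemma \ref{lem:sketch}(b) with the constant $1$. The structure therefore costs only the term
$4N/L$. Increasing $L$ makes the sketch slower to apply, but it does not increase the number of
entries read. Since every product is thinned at once, the oversampling factors of the $N$ levels
are not multiplied together.
\end{remark}

\subsection{The thinned TESP method}

Let $u^H$ be a row of $\bU$ and let $c_u$ be the matching entry of $c$. Projecting $y$ onto this
one equation adds $u(c_u-u^Hy)/\|u\|^2$ to $y$. For $l=1$, $N=2$ and full-rank coefficients,
this is the TESP step of \cite{TZL} with coordinate sketches and the weights $A^TA$ and $BB^T$.
The vector $\bU^HW(c-\bU y)$ is the sum of these corrections over the points of a thinned
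sketch. Averaging over several sketches gives Algorithm \ref{alg:tesp}.

\begin{algorithm}[ht]
\caption{Thinned TESP method}\label{alg:tesp}
\begin{algorithmic}[1]
\State \textbf{Input:} $\mathcal A_1,\dots,\mathcal A_N$, access to $c$, and $y^0\in\C^D$
\State \textbf{Parameters:} $L\ge2N$ and batch sizes $b_0,b_1,\dots$
\State Compute the matrices $U_{jk}$
\For{$t=0,1,\dots$}
\State Draw independent weights $w^{(1)},\dots,w^{(b_t)}$ by Algorithm \ref{alg:sketch}
\State $y^{t+1}=y^t+b_t^{-1}\sum_{i=1}^{b_t}\bU^HW^{(i)}(c-\bU y^t)$
\EndFor
\State \textbf{Output:} the vector $x$ obtained from the last iterate by Lemma \ref{lem:coord}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:conv}
The iterates of Algorithm \ref{alg:tesp} satisfy
\[
\E\bigl[\|y^{t+1}-y^\star\|^2\mid y^t\bigr]\le\frac{1+4N/L}{b_t}
\bigl(\|y^t-y^\star\|^2+\|e\|^2\bigr).
\]
\end{theorem}

\begin{remark}
For a consistent equation we have $e=0$. The choices $L=4N$ and $b_t=4$ then give the
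convergence factor $1/2$ for all coefficients, with $4D$ entries per step on average.
\end{remark}

\subsection{The initial iterate}

Starting from $y^0=0$ costs order $D\log(1/\delta)$ entries before the error reaches the level
$\|e\|^2$. To avoid this, we construct a left inverse of each $U_k$ that uses $O(d)$ coordinates,
amplifies noise by a bounded factor, and can be applied quickly. Wide factors are treated one at
a time by the next lemma. It samples repeatedly for the subspace that earlier samples have
covered poorly.

\begin{lemma}\label{lem:deflate}
Let $U\in\C^{m\times r}$ have orthonormal columns. In expected time $O(mr^{\omega-1}\log(2r))$
one can draw a matrix $Z\in\C^{r\times m}$ with at most $512r$ nonzero columns such that $ZU=I$
and $\E Z^HZ\preceq2I$.
\end{lemma}

The existence of such matrices, with other constants, follows from \cite{CP}. What we need from
Lemma \ref{lem:deflate} is its running time. Narrow factors are collected into groups. For a group
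we can afford a slower construction, but the result must be a well-conditioned weighting, so that
the structure inside the group remains usable.

\begin{lemma}[cf.\ \cite{BSS,DC}]\label{lem:barrier}
Let $z_1,\dots,z_q\in\C^r$ satisfy $\sum_iz_iz_i^H=I$. In expected time $O(qr^3)$ one can draw
numbers $s_i\ge0$, at most $4r$ of them nonzero, such that $\E s_i\le16$ for all $i$ and
\[
I\preceq\sum_is_iz_iz_i^H\preceq O(\log(2r))\,I .
\]
\end{lemma}

\begin{theorem}\label{thm:init}
There is an absolute constant $C_0$ with the following property. For every $\delta\in(0,1]$, by
reading $O(D)$ tubes of $c$ whose positions do not depend on $c$, one can compute in expected
time $\tO(l\sP+l\sM+l^2d)$ a vector $y^0$ such that
\[
\E\|y^0-y^\star\|^2\le C_0\|e\|^2+\delta\|c\|^2 .
\]
\end{theorem}

\section{Computation complexity and optimality}\label{sec:complexity}

Fix $\eps,\delta,\eta\in(0,1]$. If $l\ge\log(2/\delta)$, take $y^0=0$ and
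$J=\lceil\log_2(1/\delta)\rceil$. Otherwise take $y^0$ from Theorem \ref{thm:init} and
$J=\lceil\log_2C_0\rceil$. Run $J+2$ steps of Algorithm \ref{alg:tesp} with
\begin{equation}\label{eq:param}
L=\lceil16N/\eta\rceil,\qquad b_0=\dots=b_{J-1}=4,\qquad b_J=\lceil16/\eta\rceil,\qquad
b_{J+1}=\lceil(1+\eta)/\eps\rceil .
\end{equation}
The following is the main result.

\begin{theorem}\label{thm:main}
With these parameters, the last iterate satisfies
$\E\|y-y^\star\|^2\le\eps\|e\|^2+\delta\|c\|^2$, and the output is an $(\eps,\delta)$-solution
of \eqref{eq:ls}. The positions read do not depend on $c$. Their expected number is at most
\[
(1+\eta)\frac D\eps+O\Bigl(\frac D\eta+D\min\{l,\log(2/\delta)\}\Bigr),
\]
and the expected running time is $\tO\bigl(l\sP+\eta^{-3}\sM_l/\eps\bigr)$. In particular, for
$l=1$ and $\eta=1$ the method reads $O(D/\eps)$ entries and runs in time $\tO(\sP+\sM/\eps)$.
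\end{theorem}

The lower bounds apply to all randomized algorithms, including those that choose each entry
after seeing the previous ones.

\begin{theorem}\label{thm:lower}
For all $N$, $l$, $r_1,\dots,r_N$ and every integer $a\ge1$, there are factors with $m_j=ar_j$
such that the following holds for any algorithm that returns an $(\eps,\delta)$-solution for
every $c$.
\begin{enumerate}
\item[(a)] In the worst case over $c$, the expected number of entries read is at least
\[
D\Bigl(\frac1{\eps+2\delta+a^{-N}}-1\Bigr).
\]
\item[(b)] If the tubes that it reads always lie in a grid $I_1\times\cdots\times I_N$ with
$|I_j|\le\tau_j$, then
\[
\tau_j\ge r_j\Bigl(\frac1{\eps+2\delta+a^{-1}}-1\Bigr)\qquad\text{for every }j\in[N].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\delta=\eps^2$ and $\eta=1/\log(3/\eps)$, and let $a\to\infty$. Theorems \ref{thm:main} and
\ref{thm:lower}(a) show that the worst-case number of entries is $(1+o(1))D/\eps$ as
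$\eps\to0$, uniformly in $N$, $l$ and the widths $r_j$. By part (b), one product of random
sampling tubal matrices, which reads every tube of a grid, needs $(1-o(1))D/\eps^N$ entries for
fixed $N$.
\end{remark}

\begin{remark}
The parameter $\sM$ is also natural. Let $l=1$, let one factor be
$\bigl[\begin{smallmatrix}I&-B\\0&I\end{smallmatrix}\bigr]$, and let the others be identity
matrices. Solving \eqref{eq:ls} then multiplies $B$ by an arbitrary $(r_j/2)\times(d/r_j)$
matrix, to an accuracy set by $\delta$. Hence, for constant $\eps$, improving on $\sM$ by more
than logarithmic factors would speed up approximate matrix multiplication at high accuracy. For
factors of bounded width, the time $\tO(D/\eps)$ is optimal up to logarithmic factors for all
$\eps$, by Theorem \ref{thm:lower}(a).
\end{remark}

\section{Some special cases}\label{sec:special}

\subsection{The two-sided tensor equation}

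For \eqref{eq:main} we have $D=rsl$. With $\eta$ fixed and in classical arithmetic,
Theorem \ref{thm:main} gives the time
\[
\tO\bigl(l(mr^2+ns^2)+l^2rs(r+s)/\eps\bigr),
\]
which involves neither the product $mn$ nor a condition number. If $l$ is bounded, as for color
images, and $r=s$, then $O(r^2/\eps)$ entries and $\tO((m+n)r^{\omega-1}+r^\omega/\eps)$
operations suffice.

The proof of Theorem \ref{thm:main} for $l=1$ applies to complex data as well. If whole tubes are
cheap to read, one can therefore treat each Fourier slice separately. This reads $O(D/\eps)$ tubes
and takes time $\tO(l\sP+(l\sM+l^2d)/\eps)$, where $l\sM$ is the cost of one multiplication in
the Fourier domain.

\subsection{Kronecker regression}

For $l=1$ the factors are matrices $A_j$, and the preprocessing can be done in input sparsity
time.

\begin{corollary}\label{cor:kron}
Let $K=A_1\otimes\cdots\otimes A_N$. There is an algorithm that, with probability at least $0.9$,
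reads $O(D/\eps)$ entries of $c$, runs in time
\[
\tO\Bigl(\sum_j\bigl(\nnz(A_j)+r_j^\omega/\eps\bigr)+\sM/\eps\Bigr),
\]
and returns $x$ with $\|Kx-c\|^2\le(1+\eps)\OPT+\delta\|c\|^2$.
\end{corollary}

The corresponding bound of \cite[Theorem 1.1]{FFG} is
\[
\tO\Bigl(\sum_j\bigl(\nnz(A_j)+r_j^\omega/\eps^2\bigr)
+\min_{S\subseteq[N]}\MM\Bigl(\prod_{j\in S}r_j,\ D/\eps,\ \prod_{j\notin S}r_j\Bigr)\Bigr).
\]
One of the matrices in its last term has at least $D\max\{\sqrt D,\max_jr_j\}/\eps$ entries. So
Corollary \ref{cor:kron} is never worse, up to the factors hidden in $\tO$, and it is better by a
power of $D$ when no factor dominates. Table \ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\caption{Kronecker regression with $N\ge2$ factors of equal width. Preprocessing and logarithmic
factors in the time are omitted.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Method & Entries read & Time\\ \hline
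Independent sampling \cite{DJSSW} & $\tO(D/\eps)$ & $D^\omega/\eps$\\
One product sketch (see \cite{FFG}) & $\gtrsim D/\eps^N$ & $\gtrsim D/\eps^N$\\
Fahrbach, Fu and Ghadiri \cite{FFG} & $\tO(D/\eps)$ & $D^{1.626}/\eps$ in the balanced case\\
Chen and Price \cite{CP} & $O(D/\eps)$ & polynomial, at least $D^2$\\
Thinned TESP & $O(D/\eps)$ & $D^{1+(\omega-2)/N}/\eps$\\ \hline
\end{tabular}
\end{table}

\subsection{Regularized and constrained problems}

The vector $y$ does not depend on a regularizer, so one sample serves for any of them.

\begin{corollary}\label{cor:reg}
Let $\rho$ be a convex function of $x$ with values in $[0,\infty]$, where $x$ is real or complex.
Let $y$ be the last iterate in Theorem \ref{thm:main}. If $x$ minimizes
$\|\bU^H(\cK*x)-y\|^2+\rho(x)$, then
\[
\E\bigl[\|\cK*x-c\|^2+\rho(x)\bigr]\le(1+\eps)\inf_{x'}\bigl[\|\cK*x'-c\|^2+\rho(x')\bigr]
+\delta\|c\|^2 .
\]
\end{corollary}

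For ridge regression, the reduced problem is diagonalized by the singular value decompositions of
the Fourier slices of the factors. The running time of Theorem \ref{thm:main} is then unchanged.

\section{Conclusion}\label{sec:conclusion}

Thinning a two-sided sketch gives the sample size of independent sampling together with the fast
multiplication of a product sketch. This determines the asymptotic number of entries needed for
least squares problems with t-Kronecker coefficients. It also reduces Kronecker regression to
$\tO(1/\eps)$ Kronecker multiplications. The results are theoretical: the constants, especially
in Theorem \ref{thm:init}, are large and unoptimized, and no experiments are reported. Two
questions remain open for long tubes. One is whether the factor $\min\{l,\log(2/\delta)\}$ can be
removed at the same running time. The other is whether $\sM_l$ can be lowered to $l\sM$ without
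reading more entries.

\appendix
\section{Proofs for theoretical results}

\begin{proof}[Proof of Lemma \ref{lem:coord}]
Since $\cK$ and $c$ are real, taking the real part of a complex $x$ does not increase the
residual. So we may work with complex $x$. Let $P_k$ be the orthogonal projector onto the range
of $\widehat\cK_{(k)}$. This range lies in that of $U_k$, hence
\[
\OPT=\sum_k\|(I-P_k)\hat c_k\|^2\ge\sum_k\|(I-U_kU_k^H)\hat c_k\|^2=\|e\|^2 .
\]
For the complex vector in the statement, $\widehat\cK_{(k)}\hat x_k=P_kU_ky_k$. Also
$P_k\hat c_k=P_kU_ky_k^\star$. Its squared residual is therefore
$\OPT+\sum_k\|P_kU_k(y_k-y_k^\star)\|^2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:resample}]
Where $\nu(i)>0$, the value $w'(i)$ has mean $w(i)$ and variance $w(i)/\nu(i)$, and it is nonzero
with probability at most $\nu(i)w(i)$. Where $\nu(i)=0$, both $w'(i)$ and $V(i,:)$ vanish. This
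gives (a) and the first part of (b). By independence,
\[
\E\|V^H(W'-W)z\|^2=\sum_{i:\,\nu(i)>0}\frac{w(i)}{\nu(i)}\|V(i,:)\|^2|z_i|^2
\le\theta^{-1}z^HWz .
\]
For (c), write each Poisson variable as a limit in distribution of sums of independent Bernoulli
variables with the same total mean. A Bernoulli variable belonging to $i$ multiplies the matrix
$V(i,:)^HV(i,:)/\nu(i)$, whose norm is at most $1/\theta$. The sum of the variances is at most
$\theta^{-1}V^HWV\preceq2\theta^{-1}I$. Apply Lemma \ref{lem:freedman} with $R=1/\theta$ and
$\sigma^2=2/\theta$, and pass to the limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sketch}]
(a) The weights $w_{j-1}$ and $v_j$ are independent, so Lemma \ref{lem:resample}(a) and induction
give $\E w_j\le1$. The sums of $\alpha_j$, $\beta_j$ and $\lambda$ are $Llr_j$, $Lld_j$ and $D$.
This gives the bounds on the supports.

(b) For a random matrix $T$, put $\Cov T=\E T^HT-(\E T)^H\E T$. Fix $k$, and let
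$T_j=(U_k^j)^HW_j$ and $\sigma_j=(1+2/L)^j$. We claim that
\begin{equation}\label{eq:cov}
\E T_j=(U_k^j)^H,\qquad\Cov T_j\preceq(\sigma_j-1)I .
\end{equation}
This is trivial for $j=0$. Let $S_j=U_{jk}^H\operatorname{diag}(v_j)$. By
Lemma \ref{lem:resample}(b) with $\theta=L$, we have $\E S_j=U_{jk}^H$ and
$\Cov S_j\preceq I/L$. The means of $T_{j-1}$ and $S_j$ have norm one. Since the two matrices are
independent,
\[
\Cov(T_{j-1}\otimes S_j)\preceq I\otimes\Cov S_j+\Cov T_{j-1}\otimes I
+\Cov T_{j-1}\otimes\Cov S_j\preceq\bigl(\sigma_{j-1}(1+1/L)-1\bigr)I .
\]
Now condition on $w_{j-1}$ and $v_j$. By Lemma \ref{lem:resample}(b), $T_j$ has conditional mean
$T_{j-1}\otimes S_j$, and its conditional covariance is at most
$L^{-1}\operatorname{diag}(w_{j-1}\otimes v_j)$. The expectation of the latter is at most $I/L$.
Adding the two contributions proves \eqref{eq:cov}. For $L\ge2N$ we have
$\sigma_N-1\le\exp(2N/L)-1\le4N/L$.

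Because $w_N$ is constant along tubes, the $k$-th block of $\bU^HW_Nz$ is $U_k^HW_N\hat z_k$.
Summing \eqref{eq:cov} over $k$ gives
\[
\E\,\bU^HW_N=\bU^H,\qquad\E\|\bU^H(W_N-I)z\|^2\le(4N/L)\|z\|^2 .
\]
For the last resampling, apply Lemma \ref{lem:resample}(b) with $V=\bU$ and $\theta=1$. It
preserves the mean and adds at most $\E z^HW_Nz\le\|z\|^2$ to the variance.

(c) We drop the index $k$. Let $\gamma=1/(8N)$ and $G_j=(U^j)^HW_jU^j$. The Gram matrix of
$w_{j-1}\otimes v_j$ is $G_{j-1}\otimes(U_j^H\operatorname{diag}(v_j)U_j)$. As long as each
resampling changes its Gram matrix by at most $\gamma$ in norm,
\[
1+\|G_j-I\|\le(1+\gamma)(1+\|G_{j-1}-I\|)+\gamma\le(1+2\gamma)^j\le\exp(1/4)<3/2 .
\]
In particular, Lemma \ref{lem:resample}(c) applies to the next resampling. The probability that
one of the $2N$ resamplings fails is at most $4Nd\exp(-L/(320N^2))\le1/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
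The preprocessing computes the matrices $U_{jk}$, their squared row norms, and a table of partial
sums of each $\alpha_j$. Then $v_j$ is drawn by choosing a Poisson number of points and locating
each one by binary search.

With each $\bi\in\supp w_j$ we store the $l$ numbers $\|U_k^j(\bi,:)\|^2$. The Poisson intensity
used for $w_j$ is a sum of $l$ product measures. Its value at $(\bi',i)$ is
\[
L\sum_k\bigl(w_{j-1}(\bi')\|U_k^{j-1}(\bi',:)\|^2\bigr)\bigl(v_j(i)\|U_{jk}(i,:)\|^2\bigr).
\]
For each $k$, we tabulate the two factors, draw a Poisson number of points, and draw the two
coordinates of each point independently. The union over $k$ has the required law. Each point needs
$O(l)$ further operations for its row norms and its weight. By Lemma \ref{lem:sketch}(a), the
expected cost is $\tO(Ll^2d_j)$. For the last resampling, we draw a Poisson number of uniform
positions in each tube of $\supp w_N$.

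Next we evaluate $\bU y$ on $\supp w$. For $j=0,\dots,N$, $\bi\in\supp w_j$ and $k\in[l]$, compute
\[
y_k[\bi]=\bigl(U_k^j(\bi,:)\otimes I\bigr)y_k\in\C^{d/d_j}.
\]
If $\bi=(\bi',i)\in\supp w_j$, then $\bi'\in\supp w_{j-1}$ and $i\in\supp v_j$. The vector
$y_k[\bi]$ is the product of the row $U_{jk}(i,:)$ with $y_k[\bi']$, reshaped as an
$r_j\times(d/d_j)$ matrix. There are two ways to form these products.

Done one by one, they cost $O(l\cdot Lld_j\cdot d/d_{j-1})=O(Ll^2dr_j)$ in expectation at level
$j$. Alternatively, for each $k$, one matrix product treats all pairs in
$\supp w_{j-1}\times\supp v_j$. If $b$ vectors $y$ are processed together, it multiplies a
$|\supp v_j|\times r_j$ matrix by a matrix with $r_j$ rows and $b\,|\supp w_{j-1}|\,d/d_j$
columns. Splitting it into blocks gives the cost
\begin{equation}\label{eq:block}
O\Bigl(\Bigl(1+\frac{|\supp v_j|}{r_j}\Bigr)\Bigl(1+\frac{|\supp w_{j-1}|}{d_{j-1}}\Bigr)
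\MM(r_j,r_j,bd/r_j)\Bigr).
\end{equation}
The two supports are independent. For $b=1$, summing over $j$ and $k$ therefore gives the
expected cost $O(L^2l^3\sM)$.

Finally, $(\bU y)(\bi,h)=\sum_kF_{hk}y_k[\bi]$ costs $O(l)$ per entry, and hence $O(l^2d)$ in
expectation. Multiplication by $\bU^H$ of a vector supported on $\supp w$ performs the adjoint
steps in reverse order, at the same cost.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $z=c-\bU y^t=e+\bU(y^\star-y^t)$. Then $\bU^Hz=y^\star-y^t$ and
$\|z\|^2=\|e\|^2+\|y^t-y^\star\|^2$. Consequently,
\[
y^{t+1}-y^\star=\frac1{b_t}\sum_{i=1}^{b_t}\bU^H(W^{(i)}-I)z .
\]
Given $y^t$, the terms are independent with mean zero, and Lemma \ref{lem:sketch}(b) bounds
their variances.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:deflate}]
We first construct nested subspaces, using only $U$. Start with $Y_0=I_r$. In round $t$, we have a
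matrix $Y_t\in\C^{r\times n_t}$ with orthonormal columns, and we stop if $n_t=0$. Otherwise set
\[
V=UY_t,\quad\theta_t=64\cdot2^t,\quad\nu(i)=\theta_t\|V(i,:)\|^2,\quad
w=\sR_\nu(1),\quad H=V^HWV .
\]
Lemma \ref{lem:resample}, applied to each column of $V$, gives $\E\|H-I\|_F^2\le n_t/\theta_t$.
It also gives $\E|\supp w|\le\theta_tn_t$. Redraw $w$ until
\[
\|H-I\|_F^2\le n_t/16\qquad\text{and}\qquad|\supp w|\le4\theta_tn_t .
\]
By Markov's inequality, each attempt succeeds with probability at least $1/2$. Let the columns of
$Q$ be orthonormal eigenvectors of $H$ for the eigenvalues that are at least $1/2$. Let the columns
of $Q'$ be the remaining eigenvectors, and put $Y_{t+1}=Y_tQ'$.

Each eigenvalue below $1/2$ contributes more than $1/4$ to $\|H-I\|_F^2$, so $n_{t+1}\le n_t/4$.
Hence there are $O(\log(2r))$ rounds, and the union of the supports has size at most
$\sum_t256\cdot2^t\cdot4^{-t}r=512r$.

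Now let $c\in\C^m$, $y^\star=U^Hc$ and $e=c-Uy^\star$. Starting from $y=0$, perform in round $t$
the update
\[
y\leftarrow y+Y_tQ(Q^HHQ)^{-1}Q^HV^HW(c-Uy).
\]
The final $y$ is a linear function $Zc$ of the sampled coordinates. Running the updates on the
corresponding coordinate vectors computes $Z$. A round costs $O(mr^{\omega-1})$ in expectation.

Before round $t$, the vector $y$ is orthogonal to the range of $Y_t$. Therefore
\[
c-Uy=VY_t^Hy^\star+f_t,\qquad f_t=e+U(I-Y_tY_t^H)(y^\star-y),\qquad V^Hf_t=0 .
\]
Since $Q^HH=(Q^HHQ)Q^H$, the update adds $Y_tQ(Q^HY_t^Hy^\star+g)$ to $y$, where
$g=(Q^HHQ)^{-1}Q^HV^HWf_t$. Together with
$Y_tY_t^H=Y_{t+1}Y_{t+1}^H+Y_tQQ^HY_t^H$, this gives $f_{t+1}=f_t-VQg$. The two terms are
orthogonal, and $\|g\|\le2\|V^H(W-I)f_t\|$.

The vector $f_t$ is determined by the earlier rounds. Redrawing increases the expectation of a
nonnegative variable by a factor of at most $2$. Thus Lemma \ref{lem:resample}(b) yields
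\[
\E\|f_{t+1}\|^2\le(1+8/\theta_t)\,\E\|f_t\|^2 .
\]
We have $f_0=e$, and at termination $f_t=e+U(y^\star-Zc)$. As $\sum_t8/\theta_t\le1/4$,
\[
\E\|Zc-y^\star\|^2\le(\exp(1/4)-1)\|e\|^2\le\|e\|^2/3 .
\]
Taking $e=0$ shows that $ZU=I$. In general,
$\E\|Zc\|^2\le2\|y^\star\|^2+\frac23\|e\|^2\le2\|c\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:barrier}]
Discard the zero vectors, and put $\gamma=1/(2r)$. We maintain a matrix $B\succ0$ with
$\tr B^{-1}=r$, starting from $B=I$ and $s=0$. Since $B\succeq I/r$, the matrix $B'=B-\gamma I$
is positive definite. Define
\[
\Delta=\tr(B')^{-1}-\tr B^{-1}>0,\qquad
\phi_i=\frac{z_i^H(B')^{-2}z_i}{\Delta}-z_i^H(B')^{-1}z_i .
\]
If $\phi_i>0$, the Sherman--Morrison formula gives
$\tr(B'+z_iz_i^H/\phi_i)^{-1}=\tr(B')^{-1}-\Delta=r$.

We claim that $\sum_i\phi_i\ge r$. Let $\mu$ run over the eigenvalues of $B$, and write
$\mu'=\mu-\gamma$. Then $\Delta=\gamma\sum(\mu\mu')^{-1}$ and
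$(\mu')^{-2}=(\mu\mu')^{-1}+\gamma\mu^{-1}(\mu')^{-2}$. By the Cauchy--Schwarz inequality,
\[
\frac{\tr(B')^{-2}}{\Delta}=\frac1\gamma+\frac{\sum\mu^{-1}(\mu')^{-2}}{\sum(\mu\mu')^{-1}}
\ge\frac1\gamma+\frac{\sum(\mu\mu')^{-1}}{\sum\mu^{-1}}=2r+2\Delta .
\]
Subtracting $\tr(B')^{-1}=r+\Delta$ proves the claim.

Call $i$ eligible if $\phi_i\ge\|z_i\|^2/2$. The other indices contribute at most $r/2$ to
$\sum_i\phi_i$, so the sum $\Phi$ over the eligible indices is at least $r/2$. Choose an eligible
$i$ with probability $\phi_i/\Phi$, add $1/\phi_i$ to $s_i$, and replace $B$ by
$B'+z_iz_i^H/\phi_i$. After $4r$ such steps, $\sum_is_iz_iz_i^H=B+I\succeq I$.

In each step, the conditional expected increase of every $s_i$ is at most $1/\Phi\le2/r$. Hence
$\E s_i\le8$. The matrices added have norm at most $2$, and their conditional means sum to at most
$8I$. Lemma \ref{lem:freedman}, with $R=2$ and $\sigma^2=16$, shows that
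$\|\sum_is_iz_iz_i^H\|=O(\log(2r))$ with probability at least $1/2$. Repeat the construction until
this holds, which at most doubles $\E s_i$. Each step costs $O(qr^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:init}]
It suffices to treat one frequency. More precisely, let $U=U_1\otimes\cdots\otimes U_N$ have
complex factors with orthonormal columns, and let $c=Uy^\star+e$ with $U^He=0$. We prove the error
bound using $O(d)$ coordinates of $c$ and expected time $\tO(\sP+\sM)$. For general $l$, we apply
this to each $\hat c_k$ and add the squared errors. A coordinate of $\hat c_k$ is computed from one
tube in $O(l)$ operations, which gives the stated costs.

\emph{Grouping.} Each factor with $r_j>d^{1/8}$ forms a \emph{wide} group by itself. The other
factors are put into \emph{narrow} groups one after another, and a group is closed as soon as the
product of its widths exceeds $d^{1/8}$. Write $U_\Gamma$ for the Kronecker product of the factors
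in a group $\Gamma$, and $d_\Gamma$ for its number of columns. A narrow group has
$d_\Gamma\le d^{1/4}$. At most one group has $d_\Gamma\le d^{1/8}$, so there are at most eight
groups.

For the different groups, we independently construct matrices $Z_\Gamma$ with at most
$512d_\Gamma$ nonzero columns such that
\begin{equation}\label{eq:left}
Z_\Gamma U_\Gamma=I,\qquad\E Z_\Gamma^HZ_\Gamma\preceq64I .
\end{equation}
For wide groups, this is Lemma \ref{lem:deflate}.

\emph{Narrow groups.} Run the loop of Algorithm \ref{alg:sketch} on the factors of $\Gamma$, with
$l=1$ and $L=\lceil320N^2\log(16Nd)\rceil$. Call the last weight of the loop $w^\circ$, and put
$G=U_\Gamma^HW^\circ U_\Gamma$. Repeat until $\|G-I\|\le1/2$ and every support in the loop is at
most $8N$ times its bound in Lemma \ref{lem:sketch}(a). By Lemma \ref{lem:sketch}(c) and Markov's
inequality, an attempt succeeds with probability at least $1/2$. Hence $\E w^\circ\le2$.

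Apply Lemma \ref{lem:barrier} to the $\tO(d_\Gamma)$ vectors
$w^\circ(\bi)^{1/2}G^{-1/2}U_\Gamma(\bi,:)^H$, $\bi\in\supp w^\circ$, and set
$w(\bi)=s_\bi w^\circ(\bi)$. The whole construction costs $\tO(d_\Gamma^4)=\tO(d)$ in expectation.
The weight $w$ has at most $4d_\Gamma$ nonzero values, $\E w\le32$, and
\[
\tfrac12I\preceq H:=U_\Gamma^HWU_\Gamma\preceq\kappa I,\qquad\kappa=O(\log(2d)).
\]
Let $Z_\Gamma=H^{-1}U_\Gamma^HW$. The matrix $W^{1/2}U_\Gamma H^{-1}U_\Gamma^HW^{1/2}$ is an
orthogonal projector and $H^{-2}\preceq2H^{-1}$. Therefore $Z_\Gamma^HZ_\Gamma\preceq2W$, which
proves \eqref{eq:left}.

We do not form $Z_\Gamma$ for a narrow group. We use instead
\[
\widetilde Z_\Gamma=\frac1\kappa\sum_{i=0}^{q-1}(I-H/\kappa)^iU_\Gamma^HW=\Xi_\Gamma Z_\Gamma,
\qquad\Xi_\Gamma=I-(I-H/\kappa)^q .
\]
For a suitable $q=O(\kappa\log(2/\delta))$ we have
$(1-\sqrt\delta/16)I\preceq\Xi_\Gamma\preceq I$. For a wide group, put
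$\widetilde Z_\Gamma=Z_\Gamma$ and $\Xi_\Gamma=I$.

\emph{Error.} Let $y^0=(\bigotimes_\Gamma\widetilde Z_\Gamma)c$ and
$\Xi=\bigotimes_\Gamma\Xi_\Gamma$. Then $\|\Xi\|\le1$, $\|I-\Xi\|\le\sqrt\delta/2$ and
\[
y^0-y^\star=(\Xi-I)y^\star+\Xi\Bigl(\bigotimes_\Gamma Z_\Gamma\Bigr)e .
\]
By independence and \eqref{eq:left}, $\E\|(\bigotimes_\Gamma Z_\Gamma)e\|^2\le64^8\|e\|^2$. This
proves the error bound with $C_0=2\cdot64^8$.

\emph{Cost.} The vector $y^0$ depends on at most $512^8d$ coordinates of $c$, which form a grid
with one side for each group. Apply the matrices $\widetilde Z_\Gamma$ one side at a time. Each of
them acts on $b=O(d/d_\Gamma)$ vectors. For a wide group $\{j\}$, this costs
$O(\MM(r_j,r_j,d/r_j))$. For a narrow group, it takes $O(q)$ multiplications by the rows of
$U_\Gamma$ in $\supp w^\circ$ or by their adjoint. By \eqref{eq:block}, with $d_\Gamma$ in place
of $d$, each multiplication costs $\tO(\sum_{j\in\Gamma}\MM(r_j,r_j,d/r_j))$. The total is
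$\tO(\sM)$, in addition to $\tO(\sP+d)$ for the constructions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $E_t=\E\|y^t-y^\star\|^2$. Theorem \ref{thm:conv} and \eqref{eq:param} give
\[
E_{t+1}\le\frac{1+\eta/4}{b_t}\bigl(E_t+\|e\|^2\bigr).
\]
For $t<J$ the factor is at most $1/2$. With either initial iterate, it follows that
\[
E_J\le\|e\|^2+2^{-J}E_0\le2\|e\|^2+\delta\|c\|^2 .
\]
For $t=J$ the factor is at most $5\eta/64$, so $E_{J+1}\le(\eta/4)\|e\|^2+\delta\|c\|^2$. Since
$(1+\eta/4)^2\le1+\eta$, the last step gives $E_{J+2}\le\eps\|e\|^2+\delta\|c\|^2$. By
Lemma \ref{lem:coord}, the output is an $(\eps,\delta)$-solution.

The number of sketches is at most $4J+16/\eta+(1+\eta)/\eps+2$. Each reads at most $D$ entries in
expectation. If $l\ge\log(2/\delta)$, then $J=O(\log(2/\delta))$. Otherwise $J=O(1)$, and the
initial iterate reads $O(lD)$ entries. This proves the bound on the number of entries.

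By Lemma \ref{lem:cost}, each sketch costs $\tO(\eta^{-2}\sM_l)$. The preprocessing, the initial
iterate and the recovery of $x$ cost $\tO(l\sP+l\sM+l^2d)=\tO(l\sP+\sM_l)$. Adding these costs
proves the time bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let the first frontal slice of $\mathcal A_j$ be $I_{r_j}\otimes\mathbf 1_a$, where $\mathbf 1_a$
is the column of $a$ ones, and let its other slices be zero. Then $\cK*x$ repeats each of the $D$
entries $x_g$ exactly $H=a^N$ times. This splits the entries of $c$ into $D$ classes of size $H$.
If $\bar c_g$ is the mean of class $g$, then
\[
\|\cK*x-c\|^2-\OPT=H\sum_g(x_g-\bar c_g)^2 .
\]

(a) Choose $c$ at random. Each entry in class $g$ is $\mu_g$ plus its own noise, where all the
$\mu_g$ and all the noises are independent standard normal variables. Then $\E\,\OPT=D(H-1)$ and
$\E\|c\|^2=2DH$. The guarantee of the algorithm implies
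\begin{equation}\label{eq:risk}
\frac1D\sum_g\E(x_g-\bar c_g)^2\le\eps+2\delta .
\end{equation}
Condition on the random choices of the algorithm and on all the values that it has read. Let $n_g$
be the number of distinct entries read in class $g$. Every decision, including the decision to
stop, depends only on values already read. Hence the conditional law of the remaining variables
is the usual Gaussian posterior. In it, $\mu_g$ has variance $1/(n_g+1)$, and $\bar c_g$ has
variance
\[
\frac1{H^2}\Bigl(\frac{(H-n_g)^2}{n_g+1}+H-n_g\Bigr)
=\frac{(H-n_g)(H+1)}{H^2(n_g+1)}\ge\frac1{n_g+1}-\frac1H .
\]
Let $q=\E\sum_gn_g$. By Jensen's inequality, the left side of \eqref{eq:risk} is at least
$(q/D+1)^{-1}-1/H$. Solving for $q$ proves (a).

(b) Fix $j$, and consider right-hand sides of the form $c(\bi,h)=c'(i_j)$. The objective is then a
sum of copies of $\|(I_{r_j}\otimes\mathbf 1_a)x'-c'\|^2$, where $x'$ runs over the mode-$j$ fibers
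of $x$ with equal multiplicities. Both $\OPT$ and $\|c\|^2$ are those of the one-factor problem
multiplied by the number of copies. By convexity, the average of the fibers is an
$(\eps,\delta)$-solution of the one-factor problem. It is computed from at most $\tau_j$ entries
of $c'$. Now apply (a) with $N=l=1$ and $D=r_j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kron}]
In this proof, let $U_j$ be an orthonormal basis of the range of $A_j$, and let
$U=\bigotimes_jU_j$. Let $x^\star$ be optimal and $e=c-Kx^\star$, so that $\|e\|^2=\OPT$. We use
the following known result \cite{CLM}. In time $\tO(\nnz(A_j)+r_j^\omega)$, and with probability
at least $1-1/(100N)$, one can compute numbers $\ell_j(i)\ge\|U_j(i,:)\|^2$ whose sum is $O(r_j)$.
Condition on success for all $j$.

Draw independent weights $v_j=\sR_{\theta\ell_j}(1)$, where $\theta$ is a large constant multiple
of $N^2\log(2Nd)+N/\eps$, and let $w=\bigotimes_jv_j$. Then $\E w\le1$ and
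$\E|\supp v_j|=\tO(r_j/\eps)$. Lemma \ref{lem:resample}(c) with $\gamma=1/(4N)$ shows that
$U^HWU\succeq I/2$ with probability at least $0.99$. The calculation for independent Kronecker
factors in the proof of Lemma \ref{lem:sketch}(b) gives
\[
\E\|U^HWe\|^2\le\bigl((1+1/\theta)^N-1\bigr)\|e\|^2\le\eps\|e\|^2 .
\]

Apply Theorem \ref{thm:main} with $\eta=1$ to the factors $\operatorname{diag}(v_j)^{1/2}A_j$ and
the right-hand side $W^{1/2}c$. Rows of zero weight are deleted, except for those needed to keep
$r_j$ rows. For this problem, $\sP=\tO(\sum_jr_j^\omega/\eps)$ in expectation. Let $x$ be the
output and let $x^\circ$ be an exact solution of the weighted problem. The optimal value of that
problem is at most $e^HWe$, so
\[
\E\|W^{1/2}K(x-x^\circ)\|^2\le\eps\|e\|^2+\delta\|c\|^2 .
\]
When $U^HWU\succeq I/2$, the normal equations give $\|K(x^\circ-x^\star)\|\le2\|U^HWe\|$. Therefore
\[
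\|Kx-c\|^2-\OPT=\|K(x-x^\star)\|^2\le8\|U^HWe\|^2+4\|W^{1/2}K(x-x^\circ)\|^2 .
\]
The right side has expectation at most $12\eps\,\OPT+4\delta\|c\|^2$. Apply Markov's inequality to
it, to the number of entries and to the running time. Dividing $\eps$ and $\delta$ by an absolute
constant completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
Write $Tx=\bU^H(\cK*x)$ and $\Psi(x,y)=\|Tx-y\|^2+\rho(x)$. The original objective is
$\Psi(x,y^\star)+\|e\|^2$, so its infimum is at least $\|e\|^2$. Let $\rho(x')<\infty$. Since $x$
minimizes $\Psi(\cdot,y)$ and $\rho$ is convex,
\[
\Psi(x,y)\le\Psi(x',y)-\|T(x-x')\|^2 .
\]
It follows that
\[
\Psi(x,y^\star)-\Psi(x',y^\star)\le2\|T(x-x')\|\,\|y-y^\star\|-\|T(x-x')\|^2\le\|y-y^\star\|^2 .
\]
Take expectations and apply Theorem \ref{thm:main}.
\end{proof}

\end{document}
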